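\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\resultlabel}[2]{\par\medskip\noindent\textbf{#1 (#2).}\ }
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\title{\bfseries Thermodynamic Realizability, One State at a Time\\[4pt]
\large Short Proofs of Closure at Bounded Dimension,\\ Priced Attainment, and the Sojourn Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Why can a hidden Markov machine of bounded size gain nothing from infinite rates? Aznagulov proved that if the outputs of stationary chains with at most $n$ states and bounded entropy production converge to an ergodic c\`adl\`ag law, then a chain with at most $n$ states realizes that law at no more than the limiting cost. We give a short proof of this closure theorem from one operation. Delete the state with the largest exit rate $\lambda$, and pass its stationary mass to the states it jumps to. Entropy production does not increase, and the new chain is the old one read on a clock whose mean square error at time $t$ is at most $4t/\lambda$. An approximating sequence with the fewest possible states therefore has bounded rates, so it has a convergent subsequence. The argument needs only convergence of all finite-dimensional distributions, which is weaker than the Skorokhod convergence assumed originally. Attainment and the certificate formula for a positive price per state follow. We also give a short proof of Aznagulov's bound $\sigma\ge4r_CD_{\mathrm{CM}}(f_C)$ for finite machines of any size, by examining a single sojourn.
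\end{abstract}

\section{The question: can a fast state simply be deleted?}

Among the Markov chains with at most $n$ hidden states that produce a given stationary output, is there one of least entropy production? The rates range over an unbounded set, so a minimizing sequence need not converge. The central theorem of Aznagulov \cite[Theorems A and 5]{Azn} says that a minimizer exists whenever the infimum is finite, and that the minimum is lower semicontinuous on ergodic output laws. The priced optimization theory of that paper rests on it.

The proof in \cite{Azn}, the only one we know, treats two degenerations separately. States of vanishing mass are traced out, with an entropy inequality obtained by summing over excursions. Clusters joined by diverging conductances are then contracted. This takes a Poincar\'e inequality, bounds on the slow--fast couplings, a semigroup estimate, and a proof that each cluster shows a single symbol. A Skorokhod coupling finally allows the output law to vary.

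Here both degenerations are removed by the same step, and none of those tools is needed. If rates diverge, some state is left very quickly, and we delete the fastest one. It may carry substantial mass, so cutting out its visits would distort time. We compensate by lengthening the visits to its successors. Deleting one state is a classical operation \cite{GTH,Meyer,PV}, and passing its time or mass to its neighbors is also known \cite{TW,AV}. What we add is an error bound for this operation that is uniform over all chains, and the observation that the bound proves the closure theorem.

The results are as follows. Their letters match those of \cite{Azn}.

\begin{center}
\begin{tabular}{@{}p{0.40\textwidth}p{0.54\textwidth}@{}}
\toprule
\textbf{Question} & \textbf{Answer and method} \\
\midrule
Is an ergodic c\`adl\`ag limit of $n$-state outputs of bounded cost realizable at no extra cost? &
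Yes, even for limits of finite-dimensional distributions. Delete fast states until the rates are bounded (Theorem~A). \\[4pt]
With a positive price per state, is a finite optimum attained and recovered by certificates? &
Yes, by Theorem~A and the deduction in \cite{Azn} (Theorem~B). \\[4pt]
Does a sojourn density that is not completely monotone force a cost uniform in size? &
Yes. Apply data processing to the states visited in one sojourn (Theorem~D). \\
\bottomrule
\end{tabular}
\end{center}

We do not revisit the numerical bounds or the renewal examples of \cite{Azn}, nor its open question about attainment over all dimensions at zero price.

\section{Definitions and a guide to the proofs}

A \emph{machine} is an irreducible generator $Q$ on a finite set of $|Q|$ states, together with a map $h$ from the states to a fixed finite alphabet. Let $\pi$ be its stationary distribution and $X$ the stationary chain. The output $Y_t=h(X_t)$, $t\ge0$, has law $P_Q$, and the machine \emph{realizes} $P$ if $P_Q=P$. The exit rates are $\lambda_i=-Q_{ii}$ and the fluxes are $F_{ij}=\pi_iQ_{ij}$ for $i\ne j$. Stationarity reads
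\begin{equation*}
\sum_{j\ne i}F_{ji}=\sum_{j\ne i}F_{ij}=\pi_i\lambda_i. \tag{S}
\end{equation*}
The \emph{cost} of the machine is its entropy production
\[
\sigma(Q)=\sum_{i<j}J(F_{ij},F_{ji}),\qquad J(x,y)=(x-y)\log\frac xy,
\]
with $J(0,0)=0$ and $J=\infty$ when exactly one argument is zero. On $[0,\infty)^2$ the function $J$ is nonnegative, lower semicontinuous, convex and homogeneous of degree one. In particular it is subadditive. With $\inf\varnothing=\infty$, put
\[
V_n(P)=\inf\{\sigma(Q): P_Q=P,\ |Q|\le n\},\qquad V_\infty(P)=\inf_nV_n(P).
\]

All laws are stationary laws of c\`adl\`ag paths in the alphabet, and $\mathcal E$ is the set of ergodic ones. We write $P_k\to P$ if the distribution of $(Y_{t_1},\dots,Y_{t_p})$ converges for every finite list of real times $t_1,\dots,t_p\ge0$. The hypothesis in \cite{Azn} is local weak convergence in the Skorokhod $J_1$ topology. It implies $P_k\to P$, because a stationary c\`adl\`ag path almost surely has no jump at a given time \cite[\S13]{Bil}. The converse is false: a fully observed two-state chain with rates $1$ and $k$ tends to a constant path in our sense, but not in the $J_1$ sense.

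We measure how quickly the output changes by
\[
\omega_P(\delta)=\frac1\delta\int_0^{2\delta}P(Y_s\ne Y_0)\,ds .
\]
Right continuity of the paths gives $\omega_P(\delta)\to0$ as $\delta\downarrow0$. If $P_k\to P$, bounded convergence gives $\omega_{P_k}(\delta)\to\omega_P(\delta)$ for each $\delta>0$.

The complete proof of the closure theorem consists of \S\ref{sec:closure} and the proof of Lemma~1 in \S\ref{sec:tech}. Section~\ref{sec:floor} is independent of both. No result of \cite{Azn} is assumed.

\section{Closure by counting states}\label{sec:closure}

\resultlabel{Theorem A}{closure at bounded dimension}
Let $Q_k$ be machines with at most $n$ states such that $P_{Q_k}\to P\in\mathcal E$ and $L=\liminf_k\sigma(Q_k)<\infty$. Then some machine with at most $n$ states realizes $P$ at cost at most $L$. Hence $V_n(P)$ is attained whenever it is finite, and $V_n(P)\le\liminf_kV_n(P_k)$ whenever $P_k\to P$ in $\mathcal E$.

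\medskip
The proof uses one estimate, established in \S\ref{sec:tech}.

\resultlabel{Lemma 1}{deleting the fastest state}
Let $Q$ be a machine of finite cost with at least two states, and let $v$ be a state with the largest exit rate $\lambda$. There is a machine $Q'$ on the other states, with the same labels, such that $\sigma(Q')\le\sigma(Q)$. The stationary outputs can be coupled so that, for all $u\ge0$ and $\delta>0$,
\begin{equation*}
\Pr(Y'_u\ne Y_u)\le\frac{8(u+\delta)}{\lambda\delta^2}+3\,\omega_{P_Q}(\delta). \tag{A.1}
\end{equation*}

\begin{proof}[Proof of Theorem A]
Call a sequence of finite-cost machines \emph{admissible} if its output laws converge to $P$ and the $\limsup$ of its costs is at most $L$. Some subsequence of the given sequence is admissible and has a constant number of states. Among all admissible sequences with a constant number $m$ of states, choose one with $m$ least, and call it $(Q_k)$ again. Then $m\le n$.

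The rates of this sequence are bounded. Otherwise $m\ge2$, and along a subsequence the largest exit rate tends to infinity. Apply Lemma~1 to each term of that subsequence. For every $u$ and $\delta$,
\[
\limsup_k\Pr(Y'_{k,u}\ne Y_{k,u})\le3\,\omega_P(\delta),
\]
and letting $\delta\downarrow0$ shows that the left side is zero. A union bound over finitely many times gives $P_{Q'_k}\to P$. So $(Q'_k)$ is admissible with $m-1$ states, a contradiction.

We may therefore pass to a subsequence on which $h$ is fixed, $Q_k\to Q$ and $\pi^{(k)}\to\pi$. Then $Q$ is a generator and $\pi Q=0$. Finite-dimensional distributions are continuous in $(\pi,Q)$ and determine a c\`adl\`ag law, so the chain $Q$ started from $\pi$ has output law $P$. Lower semicontinuity of $J$ gives
\[
\sum_{i<j}J(\pi_iQ_{ij},\pi_jQ_{ji})\le L .
\]
The limit $Q$ may be reducible. In any case $\pi$ is a mixture, with weights $\theta_c>0$, of the stationary distributions of some closed communicating classes. These classes are machines $Q^c$ with $\sum_c\theta_cP_{Q^c}=P$, and the displayed sum equals $\sum_c\theta_c\sigma(Q^c)$. An ergodic law is an extreme point of the stationary laws, so every $Q^c$ realizes $P$. The cheapest has cost at most $L$.

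For the last two assertions, apply this to realizations of $P$, or of $P_k$, whose costs are within $1/k$ of the infimum.
\end{proof}

The proof discards states but never relabels them. It therefore also preserves a separate ceiling on the number of states showing each symbol: just include these ceilings in the definition of admissibility. This covers the class with a single reset state in \cite[Corollary 5.1]{Azn}.

\section{The optimum with a price per state}

The passage from closure to the priced problem is that of \cite{Azn}; we include it for completeness. Fix $\kappa>0$ and write $c(Q)=\sigma(Q)+\kappa|Q|$. Let $z_1(P),z_2(P),\dots$ be the expectations of a countable family of continuous finite-window path functionals, with values in $[0,1]$, that determines local weak $J_1$ convergence of stationary laws. Define
\begin{gather*}
G_\kappa(P)=\inf\{c(Q):P_Q=P\},\qquad d_m(P,R)=\sum_{j\le m}2^{-j}|z_j(P)-z_j(R)|,\\
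B_{\kappa,L,m}(P)=\inf_Q\{c(Q)+L\,d_m(P,P_Q)\},
\end{gather*}
where machines of all finite sizes are allowed. The \emph{certificate} $B_{\kappa,L,m}$ depends only on $z_1,\dots,z_m$. By the triangle inequality it is $L$-Lipschitz for $d_m$, hence continuous for local weak $J_1$ convergence.

\resultlabel{Theorem B}{priced attainment and certificates}
For $\kappa>0$ and $P\in\mathcal E$,
\begin{equation*}
G_\kappa(P)=\min_{n\ge1}\{V_n(P)+\kappa n\}=\sup_{L>0,\ m\ge1}B_{\kappa,L,m}(P). \tag{B.1}
\end{equation*}
If this value is finite, a machine attains it. Moreover $G_\kappa(P)\le\liminf_kG_\kappa(P_k)$ whenever $P_k\to P$ in $\mathcal E$.

\begin{proof}
Suppose $P_{Q_k}\to P$ and $\ell=\liminf_kc(Q_k)<\infty$. Since $\kappa>0$, there is a subsequence on which $c(Q_k)\to\ell$ and $|Q_k|$ is constant. Theorem~A then gives a realization of $P$ with $c\le\ell$. Applied to nearly optimal machines, this proves attainment and lower semicontinuity. The first equality in (B.1) follows by exchanging the infima over $n$ and $Q$; in the finite case the minimum occurs at the size of an optimizer.

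Let $b$ be the supremum in (B.1). Testing with realizations of $P$ gives $b\le G_\kappa(P)$. If $b<\infty$, choose $Q_k$ with $c(Q_k)+k\,d_k(P,P_{Q_k})\le b+1/k$. Then $z_j(P_{Q_k})\to z_j(P)$ for each $j$, so $P_{Q_k}\to P$. The first paragraph gives $G_\kappa(P)\le b$.
\end{proof}

The phase diagram in \cite[Theorem C]{Azn} is derived from attainment and (B.1) by an elementary argument about lower envelopes of lines, which needs no change.

\section{One sojourn is enough: the floor at every size}\label{sec:floor}

\paragraph{Sojourns.} Let $C$ be a set of symbols that the output enters at mean rate $r_C\in(0,\infty)$. Let $f_C$ be the density of the length of a stay in $C$, sampled at an entrance. A probability density is \emph{completely monotone} if it is a mixture of exponential densities. Following \cite{Azn}, put
\[
K_\xi=\sup_{\theta>0}\int_0^\infty e^{\xi(t)}\theta e^{-\theta t}\,dt,\qquad
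D_{\mathrm{CM}}(f)=\sup_\xi\{\E_f\xi-\log K_\xi\},
\]
where $\xi$ ranges over bounded measurable functions.

We use the reversible companion of \cite{Azn} and its edge inequality with constant $1/4$. The original proof compares the two chains over a long time window, which requires an operator inequality, a Perron--Frobenius vector and a supermartingale. But the companion has the same exit rates and the same entrance rate as the original chain, so single sojourns can be compared directly.

\resultlabel{Theorem D}{sojourn floor}
Let $P\in\mathcal E$ and $C$ be as above. For every finite-cost machine $Q$ realizing $P$, there is a finite mixture $g$ of exponential densities with
\begin{equation*}
\sigma(Q)\ \ge\ 4r_C\,\KL(f_C\|g)\ \ge\ 4r_C\,D_{\mathrm{CM}}(f_C). \tag{D.1}
\end{equation*}
Hence $V_\infty(P)\ge4r_CD_{\mathrm{CM}}(f_C)$. If $f_C$ is not completely monotone, then $V_\infty(P)>0$.

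\begin{proof}
Write $H=h^{-1}(C)$, $r=r_C$ and $f=f_C$. Define a generator $\bar Q$ by $\pi_i\bar Q_{ij}=\bar F_{ij}=(F_{ij}+F_{ji})/2$ for $i\ne j$. It is irreducible and reversible for $\pi$. By (S), its exit rates are again $\lambda_i$, and its total flux into $H$ is again $r$. Let $g$ be its sojourn density in $H$.

\emph{Itineraries.} The itinerary of a sojourn is the list $\gamma=(i_0,\dots,i_{p+1})$ of successive states, where $i_1,\dots,i_p\in H$ and $i_0,i_{p+1}\notin H$. Under $Q$ it has probability
\[
\mu(\gamma)=\frac{F_{i_0i_1}}r\prod_{l=1}^p\frac{F_{i_li_{l+1}}}{\pi_{i_l}\lambda_{i_l}} .
\]
Its probability $\bar\mu(\gamma)$ under $\bar Q$ is the same expression with $\bar F$ in place of $F$. Given $\gamma$, the duration is in both chains a sum of independent exponential times with rates $\lambda_{i_1},\dots,\lambda_{i_p}$.

Under $\mu$, a step $i\to j$ with at least one end in $H$ occurs on average $F_{ij}/r$ times. For $i\notin H$ this is the law of the first step. For $i\in H$, let $\alpha$ be the law of $i_1$. Then (S) says $r\alpha=\pi_H(-Q_{HH})$, so the mean time spent at $i$ is $(\alpha(-Q_{HH})^{-1})_i=\pi_i/r$, and we multiply by $Q_{ij}$. Relative entropy does not increase when the same kernel is applied to two measures, so
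\begin{equation*}
r\,\KL(f\|g)\le r\,\KL(\mu\|\bar\mu)=\sum_{\substack{i\ne j\\ \{i,j\}\cap H\ne\varnothing}}F_{ij}\log\frac{F_{ij}}{\bar F_{ij}} . \tag{D.2}
\end{equation*}
On an edge with $\bar F_{ij}>0$, write $F_{ij}=(1+z)\bar F_{ij}$ and $F_{ji}=(1-z)\bar F_{ij}$. Finite cost gives $|z|<1$, and
\[
(1+z)\log(1+z)+(1-z)\log(1-z)=\sum_{k\ge1}\frac{z^{2k}}{k(2k-1)}\le\sum_{k\ge1}\frac{z^{2k}}{2k-1}=\frac{J(1+z,1-z)}4 .
\]
Thus the right side of (D.2) is at most $\sigma(Q)/4$.

\emph{The reversible density.} Let $S=\bar Q_{HH}$. The entrance law of the companion is $-\pi_HS/r$, so $g(t)=r^{-1}\langle\one,S^2e^{tS}\one\rangle$ in $\ell^2(H,\pi)$. In this space $S$ is self-adjoint with negative eigenvalues. Diagonalizing shows that $g$ is a finite mixture of exponential densities. Hence $\E_ge^\xi\le K_\xi$, and Jensen's inequality gives
\[
\E_f\xi-\KL(f\|g)=\E_f\log(e^\xi g/f)\le\log K_\xi .
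\]
This proves (D.1).

\emph{Positivity.} Suppose $V_\infty(P)=0$. By (D.1) and Pinsker's inequality $\|f-g\|_1^2\le2\,\KL(f\|g)$, the density $f$ is an $L^1$ limit of exponential mixtures. A subsequence of the mixing measures converges weakly to a probability measure $\nu$ on $[0,\infty]$. Then $\int_t^\infty f=\int e^{-\theta t}\,\nu(d\theta)$ for all $t>0$. Letting $t\downarrow0$ and $t\to\infty$ shows that $\nu$ has no mass at $\infty$ or at $0$. So $f$ is completely monotone.
\end{proof}

\section{Technical proof: deleting the fastest state}\label{sec:tech}

\begin{proof}[Proof of Lemma 1]
\emph{Step 1: change the clock.} For every state $i$, including $v$, put
\[
\varphi_i=\frac{\pi_vQ_{vi}}{\lambda\pi_i}.
\]
Then $\varphi_v=-1$. For $i\ne v$ we have $0\le\varphi_i\le1$, because $F_{vi}\le\pi_i\lambda_i\le\pi_i\lambda$ by (S) and the choice of $v$. Define
\[
A_t=\int_0^t\bigl(1+\varphi(X_s)\bigr)\,ds,\qquad \tau_u=\inf\{t:A_t>u\},\qquad X'_u=X_{\tau_u},\qquad Y'_u=h(X'_u).
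\]
Irreducibility gives $A_t\to\infty$, so each $\tau_u$ is an almost surely finite stopping time. The path $X'$ is the path $X$ with the visits to $v$ cut out and each holding time at $i\ne v$ multiplied by $1+\varphi_i$. It waits at $i$ for an exponential time of rate $\lambda_i/(1+\varphi_i)$, then moves to the next state other than $v$ that $X$ enters, which may be $i$ again. So $X'$ is an irreducible Markov chain with rates
\[
Q'_{ij}=\frac{Q_{ij}+Q_{iv}Q_{vj}/\lambda}{1+\varphi_i}\qquad(i\ne j,\ \ i,j\ne v).
\]
Its initial law is
\[
\pi'_i=\pi_i+\pi_vQ_{vi}/\lambda=(1+\varphi_i)\pi_i\le2\pi_i .
\]
Put $\rho=\pi_v\lambda$, $a_i=F_{iv}/\rho$ and $b_i=F_{vi}/\rho$. By (S), $a$ and $b$ are probability vectors on the states other than $v$, and
\begin{equation*}
F'_{ij}:=\pi'_iQ'_{ij}=F_{ij}+\rho\,a_ib_j . \tag{1.1}
\end{equation*}
The total flux $F'$ out of $i$ and the total flux $F'$ into $i$ both equal $\pi_i\lambda_i-\rho a_ib_i$. Hence $X'$ is stationary, with law $\pi'$ at every time.

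\medskip\noindent
\emph{Step 2: the cost does not rise.} Since $\sigma(Q)<\infty$, the vectors $a$ and $b$ have the same support. Summing over this support,
\[
\sum_{i<j}J(a_ib_j,a_jb_i)=\sum_{i,j}a_ib_j\Bigl(\log\frac{a_i}{b_i}+\log\frac{b_j}{a_j}\Bigr)=\sum_iJ(a_i,b_i).
\]
By (1.1) and the subadditivity and homogeneity of $J$,
\[
\sigma(Q')\le\sum_{\substack{i<j\\ i,j\ne v}}J(F_{ij},F_{ji})+\sum_{i\ne v}J(\rho a_i,\rho b_i)=\sigma(Q).
\]

\medskip\noindent
\emph{Step 3: the clock is accurate.} The vector $(\pi_i\varphi_i)_i$ is $\pi_v/\lambda$ times row $v$ of $Q$. Therefore
\[
\E[\varphi(X_0)\varphi(X_s)]=\frac{\pi_v}\lambda\,(Qe^{sQ}\varphi)_v=\frac{\pi_v}\lambda\,\frac d{ds}(e^{sQ}\varphi)_v .
\]
Integrating twice, and using stationarity and $|\varphi|\le1$,
\begin{equation*}
\E(A_t-t)^2=2\int_0^t\!\!\int_0^w\E[\varphi(X_0)\varphi(X_s)]\,ds\,dw
=\frac{2\pi_v}\lambda\int_0^t\bigl[(e^{wQ}\varphi)_v-\varphi_v\bigr]dw\le\frac{4t}\lambda . \tag{1.2}
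\end{equation*}
If $\tau_u>u+\delta$, then $A_{u+\delta}\le u$. If $\tau_u<u-\delta$, then $u>\delta$ and $A_{u-\delta}>u$. In each case the clock is off by at least $\delta$ at a fixed time no later than $u+\delta$. Chebyshev's inequality gives
\begin{equation*}
\Pr(|\tau_u-u|>\delta)\le\frac{8(u+\delta)}{\lambda\delta^2}. \tag{1.3}
\end{equation*}

\medskip\noindent
\emph{Step 4: a small shift in time is rarely seen.} Let
\[
Z_t=\frac1\delta\int_t^{t+2\delta}\one\{Y_s\ne Y_t\}\,ds .
\]
Suppose $|t-t'|\le\delta$ and $Y_t\ne Y_{t'}$. The windows defining $Z_t$ and $Z_{t'}$ share an interval of length at least $\delta$, and at each of its points $Y_s$ differs from $Y_t$ or from $Y_{t'}$. Thus $Z_t+Z_{t'}\ge1$. Taking $t=u$ and $t'=\tau_u$,
\[
\Pr(Y'_u\ne Y_u)\le\Pr(|\tau_u-u|>\delta)+\E Z_u+\E Z_{\tau_u}.
\]
Stationarity gives $\E Z_u=\omega_{P_Q}(\delta)$. Since $X_{\tau_u}$ has law $\pi'\le2\pi$, the strong Markov property gives
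\[
\E Z_{\tau_u}=\sum_{i\ne v}\pi'_i\,\E[Z_0\mid X_0=i]\le2\,\omega_{P_Q}(\delta).
\]
Together with (1.3), this is (A.1).
\end{proof}

\section{A check, and relation to prior work}

A three-state example shows how deletion does the work of contracting a fast cluster. Take states $1,2,v$ with $Q_{1v}=Q_{v1}=k$, and keep the other four rates fixed and positive, with $Q_{v2}\ge Q_{12}$. For large $k$ the state $v$ is fastest, yet its mass does not vanish. As $k\to\infty$ we have $\varphi_1\to1$ and $\varphi_2\to0$, so
\[
Q'_{12}\to\tfrac12(Q_{12}+Q_{v2}),\qquad Q'_{21}\to Q_{21}+Q_{2v}.
\]
These are the averaged rates for the cluster $\{1,v\}$. Cutting out $v$ without correcting the clock would lose the factor $1/2$.

Theorems A, B and D are due to Aznagulov \cite{Azn}, with closure and semicontinuity stated there for the $J_1$ topology. We keep several of that paper's ideas: choosing a closed class by ergodicity at the end of Theorem~A, the deduction of Theorem~B, and the reversible companion with its edge inequality. Counting edge traversals along excursions, as in (D.2), also appears there, in the proof of the trace inequality.

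The uncorrected rates $Q_{ij}+Q_{iv}Q_{vj}/\lambda$ are those of state reduction and stochastic complementation \cite{GTH,Meyer}. Pigolotti and Vulpiani used them to remove fast states \cite{PV}, and the effect of fast-state reduction on entropy production is studied in \cite{PPRV,Jia}. The closest precedents for Step~1 are two reductions that compensate for the deleted state. Trygubenko and Wales adjust the waiting times of its neighbors so as to preserve mean first-passage times \cite{TW}. Altaner and Vollmer absorb the mass of a state with two neighbors into those neighbors \cite{AV}. Skinner and Dunkel exploit the freedom to move stationary mass at fixed fluxes, which leaves the cost unchanged \cite{SD}. Estimate (1.2) is an instance of the familiar variance calculation for an additive functional in the range of a generator \cite{Bha}, here the time-reversed one. Complete monotonicity of reversible sojourn densities is classical \cite{Kei}, and the spectral formula we use is also given in \cite{SD}.

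Our contributions are the uniform coupling bound of Lemma~1, the proof of closure from a minimal state count, its extension to convergence of finite-dimensional distributions, and the single-sojourn proof of the floor.

\end{document}
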